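# Learning Boolean Functions with Quantum Process Statistical Queries: A Nearly Tight Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many quantum process statistical queries (QPSQs) are needed to identify a Boolean function from its oracle unitary. For every class $\mathcal C$ and every tolerance $\tau\le 1/5$, the answer is $\tau R+\log|\mathcal C|$, where $R$ is the randomized classical membership query complexity of $\mathcal C$. The main step replaces any learner making $q$ QPSQs by one making $O(q\log(2q)/\tau)$ classical queries, which is optimal for $q\ge\log^2(1/\tau)$. At constant tolerance, the query advantage in exact learning is therefore at most logarithmic. We also show that Simon's problem, with $n$-bit inputs and $3n$-bit outputs, needs $2^{n/2}/\mathrm{poly}(n)$ QPSQs of inverse-polynomial tolerance.

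Finally, we give two examples that limit the simulation. Assuming quantum-secure one-way functions, some class is efficiently learnable from QPSQs but not from membership queries and uniform quantum examples together. Unconditionally, some total property is decided by $q$ QPSQs of constant tolerance but needs $\tilde\Omega(q^{3/2})$ classical queries.

## 1 Introduction

A statistical query learner [2] sees estimates of expectation values in place of individual samples. Arunachalam, Grilo and Yuen [3] introduced quantum statistical queries (QSQs), in which the expectation is taken in a quantum example state. Wadhwa and Doosti [1] extended the model to processes. Their learner chooses a state $\rho$ and a bounded observable $O$, and receives $\mathrm{tr}(O\mathcal E(\rho))$ up to a tolerance $\tau$.

The diamond-distance lower bounds of [1] concern unitary designs and Haar-random unitaries. For the oracle unitary of a classical function, [1] gives positive results, by transferring QSQ algorithms for parities, juntas and DNFs. It then asks how much further QPSQs go. Are they stronger than QSQs on classical functions? Do they separate from classical learners in some way that QSQs do not?

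The first question has a short answer. A QPSQ on a basis state is a membership query, so $O(n^2)$ QPSQs identify a quadratic form over $\mathbb F_2$. This task takes $2^{\Omega(n)}$ QSQs of inverse-polynomial tolerance [4]. The substantial comparison is therefore with a classical learner who can also choose its inputs.

One might expect a large advantage in that comparison. A single QPSQ solves Forrelation, which is exponentially hard classically [18], and black-box quantum learners can have a cubic query advantage in exact learning [9]. We show that almost none of this advantage is available to a statistical learner.

### 1.1 Our Contributions

**A characterization for every class:** Let $R$ be the randomized membership query complexity of exactly learning a Boolean class $\mathcal C$. For $\tau\le1/5$, we show that its QPSQ complexity lies between

$$\Omega\left(\frac{\tau R}{\log 2R}+\frac{\log|\mathcal C|}{\log(1/\tau)}\right)\quad\text{and}\quad O(\tau R+\log|\mathcal C|).$$

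Neither denominator can be removed. The lower bound allows ancillas, while the upper bound uses only diagonal inputs and a single-qubit $Z$ measurement. If each query may call the unitary $k$ times coherently, the same bounds hold with $\tau R$ replaced by $\tau R/k^2$.

**Hardness of Simon's problem:** We prove that detecting a random hidden pairing of inputs with equal outputs takes $\tilde\Omega(\tau^{3/2}/\sqrt\eta)$ QPSQs, even with ancillas, when each pair has probability at most $\eta$. For outputs of $3n$ bits and inverse-polynomial tolerance, Simon's problem, the collision problem and hidden shift all need the classical $2^{n/2}$ queries, up to polynomial factors.

**Two separations:** Our simulation concerns the number of queries, and it concerns learning. Both restrictions are necessary.

- Assuming quantum-secure one-way functions, we give a class that is learned efficiently from $2n$ QPSQs of tolerance $1/2$. No efficient quantum algorithm can predict it from classical membership queries and uniform quantum examples.
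- Without assumptions, we give a total property with a power-$3/2$ separation, up to logarithms, between constant-tolerance QPSQs and classical queries.

For exact learning at constant tolerance, this answers the second question of [1]. There is no polynomial separation in queries, and under a standard assumption there is a superpolynomial separation in time.

### 1.2 Related work

**Statistical query lower bounds:** The QSQ and QPSQ lower bounds of [1, 4, 5, 6] mainly show that one query separates few targets from a fixed reference. Our argument changes the reference as learning proceeds, and converts the whole learner into a classical one. Queries with several parallel calls were defined in [6]. They are a special case of our $k$-call queries.

**Quantum exact learning:** Servedio and Gortler [7] showed that quantum and classical membership query complexities, $Q$ and $R$, are polynomially related up to a factor of the input length. Arunachalam et al. [8] proved $R=O(Q^2\log|\mathcal C|/\log Q)$. Arunachalam, Gilani and Mande [9] recently gave classes with $R=\Omega(Q^3)$. For a learner making $q$ QPSQs, combining [8] with amplitude estimation gives $R=\tilde O(q^3/\tau^2)$. We obtain $O(q\log(2q)/\tau)$.

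Our simulation uses the hybrid argument [10] and a halving strategy in the style of Moshkov and Hegedűs [11]. The upper bound checks guessed paths in a decision tree, an idea used for quantum queries by Lin and Lin [12].

**Hidden periods:** Simon's algorithm [14] underlies superposition attacks on symmetric cryptography [15], which are among the motivations of [1]. In our lower bound, the step of revealing heavy inputs and answering with a conditional mean follows Aaronson and Ambainis [16].

**Separations:** Hiding a key behind a classically hard oracle problem goes back to [7], and a related separation appears in [20]. We combine this idea with the one-query hidden linear structure of de Beaudrap, Cleve and Watrous [19]. Our total property combines Forrelation [18], cheat sheets [21] and pointer functions [22]. Sun and Zheng [23] obtained a total separation with exponent $5/4$ for decision trees that see the outcomes of one-query quantum subroutines.

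### 1.3 Organization of the paper

Section 2 fixes the models and states the known results we use. Section 3 proves the characterization and its optimality. Section 4 treats Simon's problem, and Section 5 gives the two separations.

## 2 Preliminaries

Logarithms are in base 2 unless written $\ln$. Implicit constants are absolute.

### 2.1 Access Models

Let $\mathcal X$ be a finite set. For $f:\mathcal X\to\{0,1\}^r$, let $U_f|x,y\rangle=|x,y\oplus f(x)\rangle$. We take $r=1$ except in Section 4. For $D\subseteq\mathcal X$, the operator $\Pi_D$ projects the address register onto $D$.

**Definition 1 ($k$-call statistical query).** A query consists of an observable $O$ with $\|O\|\le1$ and a circuit that makes $k$ calls to $U_f$, with any input state and any ancillas. Its *value* $p(f)$ is the expectation of $O$ in the output state. An answer is *valid* if it is within $\tau$ of $p(f)$.

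A QPSQ in the sense of [1] is a one-call query without ancillas. The oracle may choose valid answers using $f$, the earlier queries and its own randomness. An algorithm must succeed against every such oracle. In lower bounds we purify the input and take the circuit to be unitary.

The channels of two distinct functions have diamond distance 1. Learning a class within diamond distance $\epsilon<1/2$ is therefore the same query problem as identifying the target.

**Definition 2 (Query complexities).** For a Boolean class $\mathcal C$, let $Q_{\tau,k}(\mathcal C)$ be the least number of $k$-call queries of tolerance $\tau$ that suffices to identify every $f\in\mathcal C$ with probability $2/3$. Let $R(\mathcal C)$ be the corresponding number of classical membership queries.

### 2.2 Known Results

**Lemma 1 (Search with a random number of iterations [13]).** Suppose that a fraction $\sin^2\vartheta$ of the items is marked, with $0<\vartheta<\pi/2$. After $j$ Grover iterations, a marked item is observed with probability $\sin^2((2j+1)\vartheta)$. The average over $0\le j<k$ is at least $1/4$ if $k\ge1/\sin2\vartheta$.

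**Lemma 2 (Talagrand's convex concentration inequality [17]).** Let $\zeta_1,\zeta_2,\dots$ be finitely many independent random vectors in mutually orthogonal subspaces, with $\|\zeta_i\|\le\kappa$. Let $G$ be convex and 1-Lipschitz, and let $G_0$ be a median of $G(\sum_i\zeta_i)$. Then

$$\Pr\Big[\big|G\big(\textstyle\sum_i\zeta_i\big)-G_0\big|\ge s\Big]\le4e^{-s^2/(16\kappa^2)}.$$

**Lemma 3 (Forrelation [18]).** Let $N=2^\ell$. For Boolean functions $f_1,f_2$ on $\{0,1\}^\ell$, put

$$\Phi=N^{-3/2}\sum_{x,y}(-1)^{f_1(x)+x\cdot y+f_2(y)}.$$

Distinguishing $\Phi\ge3/5$ from $|\Phi|\le1/100$ with bounded error takes $\Omega(\sqrt N/\log N)$ classical queries.

## 3 Learning Boolean Functions in Diamond Distance

Our main result is the following.

**Theorem 1 (Characterization).** Let $\mathcal C$ be a Boolean class with $|\mathcal C|\ge2$, let $0<\tau\le1/5$ and let $k\ge1$. Write $R=R(\mathcal C)$ and $q=Q_{\tau,k}(\mathcal C)$. Then

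$$R=O\left(\frac{k^2}{\tau}\,q\log 2q\right),\tag{1}$$

and

$$\Omega\left(\frac{\tau R}{k^2\log 2R}+\frac{\log|\mathcal C|}{\log(1/\tau)}\right)\le q\le\frac{12\tau R}{k^2}+2\log|\mathcal C|+1.\tag{2}$$

For $k=1$, the upper bound is achieved by ancilla-free QPSQs with diagonal inputs and the observable $Z$ on the target qubit.

The simulation bound is optimal, including its logarithm.

**Theorem 2 (Optimality of the simulation).** Let $0<\tau\le1/5$ and $k\ge1$. For every integer $q\ge\log^2(k^2/\tau)$ larger than an absolute constant, there is a Boolean class with

$$Q_{\tau,k}(\mathcal C)=O(q)\qquad\text{and}\qquad R(\mathcal C)=\Omega\left(\frac{k^2}{\tau}\,q\log q\right).$$

*Remark 1.* The factor $\log(1/\tau)$ in (2) is also needed. One QPSQ counts the ones of $f$ on any set of fewer than $1/\tau$ points, as in the proof of Lemma 6 below. Any $b$ bits are determined by $O(b/\log b)$ subset sums [24]. The class of all functions on $N\ge1/\tau$ points is therefore learned with $O(N/\log(1/\tau))$ QPSQs.

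### 3.1 Proof of Lower Bound

The usual hybrid argument bounds the change in the output state by the square root of a query weight. For a single expectation value we can get a linear bound, by also counting the weight of the observable propagated backwards. This gives the factor $1/\tau$ in (1), in place of $1/\tau^2$.

**Lemma 4 (Linear sensitivity).** For every $k$-call query $p$ and every function $h$, there is a distribution $\mu$ on $\mathcal X$ such that, for all $f$,

$$|p(f)-p(h)|\le16k^2\Pr_{x\sim\mu}[f(x)\ne h(x)].$$

*Proof.* Write the output state as $\psi_f=A_kU_fA_{k-1}\cdots A_1U_f\psi$. Let $\phi_j^f$ be the state just before the $j$-th call. Let $B_j=A_kU_h\cdots U_hA_j$ be the part of the circuit after that call, run with $h$, so that $B_k=A_k$. Put $\chi_j=B_j^\dagger O\psi_h$. These vectors have norm at most 1, so there is a distribution $\mu$ with

$$\mu(x)\ge\frac1{2k}\sum_{j=1}^k\left(\|\Pi_x\phi_j^h\|^2+\|\Pi_x\chi_j\|^2\right).$$

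Fix $f$, let $D=\{x:f(x)\ne h(x)\}$, and set

$$\alpha=\sum_j\|\Pi_D\phi_j^h\|,\qquad\beta=\sum_j\|\Pi_D\chi_j\|.$$

The operator $U_f-U_h=\Pi_D(U_f-U_h)\Pi_D$ has norm at most 2. Induction on $j$ gives $\|\phi_j^f-\phi_j^h\|\le2\sum_{i<j}\|\Pi_D\phi_i^h\|$. Hence $\|\Pi_D\phi_j^f\|\le2\alpha$, and in the same way $\|\psi_f-\psi_h\|\le2\alpha$.

Now use the telescoping identity

$$\psi_f-\psi_h=\sum_jB_j(U_f-U_h)\phi_j^f.$$

It gives

$$|\langle O\psi_h,\psi_f-\psi_h\rangle|\le\sum_j2\|\Pi_D\chi_j\|\,\|\Pi_D\phi_j^f\|\le4\alpha\beta.$$

Expanding $p(f)$ around $\psi_h$, we obtain

$$|p(f)-p(h)|\le8\alpha\beta+4\alpha^2\le4(\alpha+\beta)^2\le16k^2\mu(D),$$

where the last step is Cauchy–Schwarz over the $2k$ terms of $\alpha+\beta$. ∎

**Lemma 5 (Counting).** In the setting of Theorem 1, $|\mathcal C|\le\tau^{-2q}$.

*Proof.* Let the oracle round each value to the nearest multiple of $2\tau$. There are at most $1/\tau+2\le2/\tau$ possible answers. For fixed coins, the learner therefore has at most $(2/\tau)^q$ outputs. Averaging over a uniform target gives $\frac23|\mathcal C|\le(2/\tau)^q$. This forces $q\ge1$, so $|\mathcal C|\le(3/\tau)^q\le\tau^{-2q}$. ∎

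The classical learner answers each statistical query using a hypothesis $h$, which need not belong to $\mathcal C$. It first tests $h$ on the distribution from Lemma 4. A passed test supports the answer, and a failed test eliminates most of the remaining concepts.

Set $m=16k^2/\tau$. Throughout the simulation, $V\subseteq\mathcal C$ is the set of concepts consistent with all membership queries made so far.

> **Algorithm 1: Answering a statistical query $p$ with membership queries**
>
> 1. While there is a point $x$ at which each of the two values is taken by at least $|V|/\sqrt m$ members of $V$, query $f(x)$ and update $V$.
> 2. Let $h$ be the pointwise majority of $V$. Let $\mu$ be the distribution of Lemma 4 for $p$ and $h$.
> 3. Query $f$ at $\lceil m\ln(100q)\rceil$ independent samples from $\mu$, and update $V$.
> 4. If $f$ and $h$ differ on a sample, return to Step 1. Otherwise, answer $p(h)$.

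*Proof of Theorem 1 (Lower Bound).* Run an optimal statistical learner and answer its queries with Algorithm 1, stopping it after at most $q$ queries. By Lemma 5, $|\mathcal C|\le m^{2q}$. The set $V$ always contains $f$.

Each query in Step 1 multiplies $|V|$ by at most $1-m^{-1/2}$. Over the entire run, Step 1 therefore makes at most

$$\sqrt m\,\ln|\mathcal C|\le2q\sqrt m\,\ln m=O(mq)$$

queries.

After Step 1, the minority at every point has fewer than $|V|/\sqrt m$ members. Each failed test thus divides $|V|$ by at least $\sqrt m$, so at most $4q$ tests fail. At most $q$ tests pass. There are at most $5q$ tests, and the total number of membership queries is $O(mq\log2q)$.

Suppose that $|p(f)-p(h)|>\tau$ when a test begins. By Lemma 4, $f$ and $h$ differ with probability more than $1/m$ under $\mu$. The test then passes with probability at most $1/(100q)$. So, except with probability $1/20$, every answer is valid.

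Consider the oracle that runs Algorithm 1 but replaces any invalid answer by the true value. It is a valid oracle, and it agrees with the simulation with probability at least $19/20$. The simulation therefore identifies $f$ with probability at least $2/3-1/20>3/5$. A majority vote over a constant number of runs proves (1).

A membership query is a statistical query, so $q\le R$. The lower bound in (2) now follows from (1) and Lemma 5. ∎

### 3.2 Proof of Upper Bound

Set $b=\max\{2,\lfloor k^2/(6\tau)\rfloor\}$. Then $k^2/(12\tau)\le b\le k^2/\tau$.

**Lemma 6 (Agreement test).** Let $B\subseteq\mathcal X$ be nonempty and let $h:B\to\{0,1\}$. One $k$-call query of tolerance $\tau\le1/5$ distinguishes, without error, between $f=h$ on all of $B$ and $f\ne h$ on at least a $1/b$ fraction of $B$.

*Proof.* Suppose first that $k=1$ or $b=2$. Then $b<1/\tau$. Take the uniform mixture of the states $|x,h(x)\rangle$ for $x\in B$, and measure $Z$ on the target qubit. If $f$ and $h$ differ on a fraction $\delta$ of $B$, the value is $1-2\delta$. The two cases are more than $2\tau$ apart.

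Otherwise, $b\le k^2/(6\tau)$. Run Grover search on $B\times\{0,1\}$, marking $(x,e)$ when $e=1$ and $f(x)\ne h(x)$. Use $j$ iterations for a uniform $j\in\{0,\dots,k-1\}$, and one more call to check the result. The observable is $-1$ if a marked item is found and $1$ otherwise. In the first case its value is 1.

In the second case, $1/(2b)\le\sin^2\vartheta\le1/2$. If $k\vartheta\le\pi/4$, the inequality $\sin z\ge2z/\pi$ shows that a marked item is found with probability at least

$$\frac{4\vartheta^2}{\pi^2}\cdot\frac1k\sum_{j<k}(2j+1)^2\ge\frac{4k^2\vartheta^2}{\pi^2}\ge\frac{2k^2}{\pi^2b}>\tau.$$

If $k\vartheta>\pi/4$, then $\sin2\vartheta\ge4\vartheta/\pi>1/k$, and Lemma 1 gives probability at least $1/4>\tau$. Either way, the value is less than $1-2\tau$. ∎

*Proof of Theorem 1 (Upper Bound).* Sample the coins of an optimal classical learner. This gives a decision tree of depth at most $R$, which we may assume never repeats a point along a path. We find the leaf reached by $f$.

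Maintain a node $v$ and a set $V\ni f$ of concepts that all reach $v$. Initially $v$ is the root and $V=\mathcal C$. In each round, descend from $v$ for $b$ steps or until a leaf, always choosing a child reached by the most members of $V$. Call this path $v=v_0,\dots,v_\ell$, and let $V_i\subseteq V$ be the concepts reaching $v_i$.

Let $i$ be the largest index with $|V_i|>|V|/2$. Whether $f$ reaches $v_i$ is a question of agreement on at most $b$ points, so Lemma 6 decides it with one query. There are three cases.

- If $f$ does not reach $v_i$, replace $V$ by $V\setminus V_i$. This at least halves $V$.
- If $f$ reaches $v_i$ and $i<\ell$, query the point at $v_i$, move to the correct child and restrict $V$ to it. Each child is reached by at most $|V|/2$ members, so this also at least halves $V$.
- If $f$ reaches $v_i$ and $i=\ell$, move to $v_\ell$ and replace $V$ by $V_\ell$. This descends $b$ levels or reaches a leaf.

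The first two cases occur at most $\log|\mathcal C|$ times in total, and each costs at most two queries. The third occurs at most $\lceil R/b\rceil$ times and costs one query. ∎

### 3.3 Proof of Theorem 2

Let $\ell=\lfloor\frac14\log q\rfloor$. Arrange $N=q\lfloor b/2\rfloor$ cells in $q$ rows of equal length. Each cell is a copy of $\mathbb F_2^\ell$, and $\mathcal X$ is their disjoint union. The class $\mathcal C$ consists of the functions that are linear on each cell and nonzero on at most $\sqrt q$ cells.

**Statistical queries.** A nonzero linear function equals 1 on half of its cell. Lemma 6 therefore tests whether any given set of cells in one row contains a nonzero cell. Test each row, locate the nonzero cells by binary search, and read each of them with $\ell$ queries. The cost is

$$q+O\big(\sqrt q\,(\log b+\ell)\big)=O(q).$$

**Classical queries.** Make each cell nonzero independently with probability $\delta=\sqrt q/(20N)$, and in that case choose its linear function uniformly among the nonzero ones. By Markov's inequality, $f\in\mathcal C$ with probability at least $0.95$. So some deterministic algorithm with $R(\mathcal C)$ queries has probability at least $0.6$ of the event that $f\in\mathcal C$ and $f$ is identified.

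Suppose that it makes fewer than $N\ell/2$ queries. Consider any transcript produced by a member of $\mathcal C$. At least $N/2-\sqrt q\ge N/4$ cells were queried fewer than $\ell$ times and returned only zeros.

Each such cell is still consistent with a nonzero linear function. Its most likely content is the zero function, which has posterior probability at most $1-\delta2^{-\ell}$. The cells remain independent given the transcript. Hence the output is correct with conditional probability at most

$$(1-\delta2^{-\ell})^{N/4}\le\exp(-q^{1/4}/80).$$

This is less than $0.6$ for large $q$, a contradiction. Thus $R(\mathcal C)\ge N\ell/2=\Omega(k^2q\log q/\tau)$. ∎

## 4 Lower Bounds for Simon's Problem

Theorem 1 uses the fact that the learner must recover the whole function. Simon's problem asks only for a period, so it needs a different argument. In this section, every query makes one call and may use ancillas.

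We view a perfect matching of $\mathcal X$ as an involution $M$ without fixed points.

**Theorem 3 (Hidden matchings).** Let $M$ be a random perfect matching of $\mathcal X$ with $\Pr[M(x)=y]\le\eta\le1/2$ for all $x,y$. Let $r\ge1$ and $0<\tau\le1$. Given $M$, let $f:\mathcal X\to\{0,1\}^r$ be uniform among the functions satisfying $f\circ M=f$. Suppose that an algorithm either

1. distinguishes $f$ from a uniformly random function with advantage at least $1/4$, or
2. outputs a pair of $M$ with probability at least $\eta+1/4$.

Then the number of one-call queries of tolerance $\tau$ that it makes is

$$\Omega\left(\frac{\tau^{3/2}}{\sqrt{\eta\log(1/\eta)}}\right).$$

**Corollary 1.** For functions with $3n$-bit outputs, each of the following needs $\Omega(\tau^{3/2}2^{n/2}/\sqrt n)$ one-call queries of tolerance $\tau$:

- Simon's problem on $\mathbb F_2^n$;
- distinguishing two-to-one from injective functions on $2^n$ points;
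- finding the shift between two injective functions on any group $G$ of order $2^n$.

*Proof.* Take, respectively, $M(x)=x\oplus s$ for a uniform $s\ne0$, a uniform perfect matching, and the matching of $(0,x)$ with $(1,xs)$ for a uniform $s\in G$. In each case we may take $\eta=1/(2^n-1)$. The probability of any collision outside the matching is $O(2^{-n})$, so the random instances satisfy the promises except with that probability. ∎

The birthday algorithm solves these problems with $O(2^{n/2})$ function values, and each value is read with $3n$ QPSQs. Corollary 1 is therefore tight up to a factor polynomial in $n$ and $1/\tau$.

### 4.1 Proof of Theorem 3

We construct answers that carry no information about $M$, and show that they are very likely to be valid. Let $q$ be the number of queries, and fix the algorithm's coins.

Consider a query with input $\psi$, and absorb the gates after the call into $O$. Put $w(x)=\|\Pi_x\psi\|^2$. Let $\psi_x(\sigma)$ be the result of adding $\sigma\in\{0,1\}^r$ to the target register of $\Pi_x\psi$. Then

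$$\psi_f=\sum_x\psi_x(f(x)),\qquad p(f)=\langle\psi_f,O\psi_f\rangle.$$

Set $\gamma=c\tau^2/\log(1/\eta)$ for a small absolute constant $c$.

**The ideal answers.** The oracle keeps a set $X$ of revealed points and a function $g$ on $X$. At each query, it adds to $X$, in a fixed order, all new points with $w(x)>\gamma$. When it adds $x$, it sets $g(x)=f(x)$ if $M(x)$ has not been revealed. Otherwise it draws $g(x)$ uniformly and afresh. Throughout, $|X|\le q/\gamma$.

The *ideal answer* $a$ is the mean of $p$ over uniformly random extensions of $g$ to $\mathcal X$. When the target is a uniformly random function, we use the same rule with $g=f|_X$.

Consider the run in which every answer is ideal. Given $M$ and the earlier values of $g$, each new value of $g$ is uniform. The history of this run is therefore independent of $M$, and has the same law for both kinds of target. Moreover, given $M$ and the history, $f$ is fixed on the pairs meeting $X$, and takes independent uniform values on the other pairs.

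Fix one query of this run, and let $a'$ be the mean of $p(f)$ given $M$ and the history. We compare $p(f)$ with $a'$, and then $a'$ with $a$.

**Concentration.** Each pair disjoint from $X$ contributes to $\psi_f$ an independent vector of norm at most $\sqrt{2\gamma}$. These vectors lie in mutually orthogonal subspaces. The function

$$G(\phi)=\big\|((I+O)/2)^{1/2}\phi\big\|$$

is convex and 1-Lipschitz. Also, $p(f)=2G(\psi_f)^2-1$ and $0\le G(\psi_f)\le1$.

By Lemma 2, $p(f)$ deviates from a conditional median by $s$ or more with probability at most $4e^{-s^2/(512\gamma)}$. In particular, that median is within $O(\sqrt\gamma)$ of $a'$. For $c$ small enough,

$$\Pr[|p(f)-a'|>\tau/2]\le\eta.\tag{3}$$

For a uniformly random target, the same argument gives (3) with $a'=a$.

**Comparing the means.** Fix the history. For a uniform $\sigma$, define

$$\bar\psi_y=\mathbf E_\sigma\psi_y(\sigma),\qquad\xi_y(\sigma)=\psi_y(\sigma)-\bar\psi_y,\qquad d_y=\mathbf E_\sigma\langle\xi_y(\sigma),O\xi_y(\sigma)\rangle.$$

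We have $\|\xi_y(\sigma)\|\le2\sqrt{w(y)}$ and $|d_y|\le\mathbf E_\sigma\|\xi_y(\sigma)\|^2\le w(y)$. Put

$$u=\sum_{x\in X}\psi_x(g(x))+\sum_{y\notin X}\bar\psi_y.$$

Then $\|u\|\le1$ and $a=\langle u,Ou\rangle+\sum_{y\notin X}d_y$.

Given $M$ as well, write the mean of $\psi_f$ as $u+v$. If $f(x)\ne g(x)$ at a revealed point, then $M(x)\in X$, so $x\in M(X)$. It follows that $v$ is supported on addresses in $M(X)$, and that $\|\Pi_yv\|\le2\sqrt{w(y)}$. With $Y=\mathcal X\setminus(X\cup M(X))$, we get

$$a'=\langle u+v,O(u+v)\rangle+\sum_{y\in Y}d_y+\Gamma,\qquad\Gamma=\mathbf E_\sigma\sum_{y\in Y}\langle\xi_{M(y)}(\sigma),O\xi_y(\sigma)\rangle.$$

Subtracting the two means gives

$$|a'-a-\Gamma|\le\sum_{y\in M(X)}\left(4\sqrt{w(y)}\,\|\Pi_yOu\|+5w(y)\right).$$

The summands do not depend on $M$, and by Cauchy–Schwarz their total over all $y$ is at most 9. Since $M$ is independent of the history, $\Pr[y\in M(X)]\le\eta|X|$. Hence

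$$\mathbf E_M|a'-a-\Gamma|\le9\eta q/\gamma.\tag{4}$$

The term $\Gamma$ is the interference between matched points, which is what Simon's algorithm uses. Cauchy–Schwarz gives

$$|\Gamma|^2\le4\,\mathbf E_\sigma\sum_{y\in\mathcal X}\|\Pi_{M(y)}O\xi_y(\sigma)\|^2.$$

For each $y$, we have $\mathbf E_M\Pi_{M(y)}\preceq\eta I$. Therefore

$$\mathbf E_M|\Gamma|^2\le4\eta\sum_y\mathbf E_\sigma\|\xi_y(\sigma)\|^2\le4\eta.\tag{5}$$

**Conclusion.** Apply Markov's inequality to (4) and (5), each at deviation $\tau/4$. Together with (3) and a union bound, some ideal answer is invalid with probability at most

$$\varepsilon=q\left(\eta+\frac{36\eta q}{\gamma\tau}+\frac{64\eta}{\tau^2}\right)=O\left(\frac{q^2\eta\log(1/\eta)}{\tau^3}\right).$$

The actual oracle returns the ideal answer when it is valid, and the true value otherwise. Against this oracle, the distinguishing advantage is at most $2\varepsilon$, and a pair of $M$ is found with probability at most $\eta+\varepsilon$. Either hypothesis forces $\varepsilon\ge1/8$, which proves the theorem. ∎

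## 5 Separations from Classical Queries

We now show that the simulation of Theorem 1 cannot be made time-efficient under a standard assumption, and that it does not extend to total decision problems. Both algorithms below use only ancilla-free QPSQs. As in [1], an efficient QPSQ learner runs in polynomial time and uses efficiently preparable inputs and efficiently measurable observables.

**Theorem 4 (Separation in time).** Assume that quantum-secure one-way functions exist. There are classes $\mathcal C_n$ of polynomial-time computable Boolean functions on $3n$ bits, and distributions on them, with the following properties.

1. An efficient learner identifies every member of $\mathcal C_n$ with $2n$ QPSQs of tolerance $1/2$.
2. Suppose that a quantum polynomial-time algorithm has classical membership queries and uniform quantum examples for a random member. After this access ends, its advantage in predicting the value at a uniformly random point is negligible.

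Quantum examples simulate efficient QSQs of inverse-polynomial tolerance. This separation is therefore not inherited from the QSQ model.

**Theorem 5 (Separation for a total property).** For every sufficiently large power of two $N$, there is a property $P$, defined on all Boolean functions on a set of size $\mathrm{poly}(N)$, that is decided without error by $O(N\log N)$ QPSQs of tolerance $1/5$. Deciding $P$ with bounded error takes $\Omega(N^{3/2}/\log^3N)$ classical queries.

### 5.1 Proof of Theorem 4

The assumption gives a pseudorandom function $F_K:\{0,1\}^{3n}\to\{0,1\}$, with $K\in\{0,1\}^n$, that is secure against superposition queries [20]. Identify $n$-bit strings with $\mathbb F=\mathbb F_{2^n}$. For $a\in\mathbb F$, define

$$f_{K,a}(t,x,y)=\begin{cases}F_K(0,x+ay,0)&t=0,\\ \mathbf 1[x=a]\,\langle K,y\rangle&t=1,\\ F_K(t,x,y)&\text{otherwise,}\end{cases}$$

where $\langle K,y\rangle$ is the inner product of bit strings modulo 2. Put

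$$\hat r(u)=\mathbf E_z(-1)^{F_K(0,z,0)+\mathrm{Tr}(uz)},$$

where $\mathrm{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$.

The class consists of the $f_{K,a}$ with $|\hat r(0)|\le1/2$, and the distribution is uniform on these pairs $(K,a)$. The quantity $\hat r(0)$ can be estimated by sampling, so pseudorandomness implies that only a negligible fraction of keys is excluded.

**Learning.** Use the input $|0^n\rangle|+\rangle^{\otimes2n}|-\rangle$. Express the $(x,y)$ registers of the output in the Fourier basis with kernel $(-1)^{\mathrm{Tr}(ux+vy)}$. Substituting $z=x+ay$ shows that their state is

$$\sum_u\hat r(u)\,|u,au\rangle.$$

Let $O_i$ be diagonal in this basis, with eigenvalue $(-1)^{(v/u)_i}$ when $u\ne0$ and eigenvalue 0 when $u=0$. It is efficiently measurable, and its expectation is $(-1)^{a_i}(1-\hat r(0)^2)$. This has modulus at least $3/4$, so $n$ queries reveal $a$. Another $n$ queries, at the points $(1,a,e_i)$, reveal $K$.

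**Hardness.** We may take $K$ uniform. Let $T=\mathrm{poly}(n)$ bound the number of queries and examples. We modify the prediction experiment in three steps.

First, generate the examples and the challenge label from the function that is 0 for $t\in\{0,1\}$ and equals $F_K$ elsewhere. It differs from the target on at most a $2^{1-n}$ fraction of inputs, so the effect is negligible.

Second, answer every membership query with $t=1$ by 0. This has no effect until the algorithm queries a point $(1,a,y)$. Call that event $\mathsf{Hit}$.

The experiment now uses $K$ only through superposition queries to $F_K$, and $\mathsf{Hit}$ is efficiently recognizable. Third, replace $F_K$ by a random function. This changes both the success probability and $\Pr[\mathsf{Hit}]$ negligibly.

In the last experiment, distinct queries with $t=0$ receive independent uniform answers until two of them satisfy $x+ay=x'+ay'$. Each pair satisfies this for at most one $a$. Nothing else given to the algorithm depends on $a$. By coupling with a run in which these answers are always independent, we obtain

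$$\Pr[\mathsf{Hit}]\le(T^2+T)2^{-n}.$$

Finally, except with negligible probability, the challenge has $t\notin\{0,1\}$ and was never queried. Flipping the random function at that point changes the $T$ examples by a negligible trace distance. The prediction is therefore correct with probability at most $1/2+\mathrm{negl}(n)$. Reversing the three steps proves the claim. ∎

### 5.2 Proof of Theorem 5

Let $\ell=\log N$. The truth table of $f$ is divided into $N$ columns. Each column contains:

- $\ell$ Forrelation instances, of $2N$ bits each;
- $N$ flag bits;
- one table for each $\lambda\in\{0,1\}^\ell$, which lists an $\ell$-bit pointer to a flag in every other column.

If all instances in a column satisfy the promise of Lemma 3, their answers form its *label* $\lambda$. A column is *special* if it has a label $\lambda$, all its flags are 1, and every pointer in its table $\lambda$ leads to a flag equal to 0. The property $P$ holds if some column is special.

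**Statistical queries.** Prepare the uniform superposition over the $2N$ addresses of an instance, with target $|-\rangle$. The observable $X\otimes H^{\otimes\ell}$ on those addresses has expectation $\Phi$. One QPSQ of tolerance $1/5$ therefore solves any instance that satisfies the promise.

Given two columns $j$ and $j'$, we can discard one that is not special. Use $\ell$ queries to guess the label of $j$. Read the pointer to $j'$ in the corresponding table, and then read that flag. If the flag is 0, then $j'$ is not special. If it is 1, then $j$ is not special, since the guess is correct for a special column.

After $N-1$ comparisons, one column remains. Check it exactly by reading its instances, its flags, the relevant table and the flags to which that table points. The total cost is $O(N\log N)$.

**Classical queries.** Put $\delta=1/(100\ell)$. There are distributions $\nu_0,\nu_1$ on the no-instances and yes-instances of Forrelation that no $s$-query algorithm distinguishes with advantage more than $\delta$, where $s=\Theta(\sqrt N/\log^3N)$. Otherwise, the minimax theorem would give an $s$-query randomized algorithm with an acceptance gap of $\delta$ between every yes-instance and every no-instance. Repeating it $O(\delta^{-2})$ times would contradict Lemma 3, if the constant in $s$ is small enough.

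Draw the columns independently as follows. Choose a uniform label $\lambda$, and draw the $i$-th instance from $\nu_{\lambda_i}$. Set one uniformly random flag to 0 and the others to 1. Fill all tables with zeros. No column of this input is special.

Any chosen column $j$ becomes special if we flip its zero flag and fill its table $\lambda$ correctly. Call these positions *critical* for $j$. For every $j$, an algorithm with error at most $1/3$ must query a position critical for $j$ with probability at least $1/3$.

Suppose that the algorithm makes at most $Ns/10$ queries. By averaging and Markov's inequality, some column $j$ receives more than $s$ queries with probability at most $1/10$. Consider the first $s$ queries to that column. The other columns are independent of it and can be treated as private randomness.

These queries find the zero flag with probability at most $s/N$. To bound the probability of touching table $\lambda$, fix $\lambda$ and replace the instances, one at a time, by samples from $\nu_0$. This changes the probability by at most $\ell\delta$. Afterwards the queries are independent of $\lambda$, so on average they touch table $\lambda$ with probability at most $s/N$.

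A critical position is thus queried with probability at most

$$\frac1{10}+\frac1{100}+\frac{2s}{N}<\frac13,$$

a contradiction. The classical complexity is therefore $\Omega(Ns)=\Omega(N^{3/2}/\log^3N)$. ∎

## 6 Conclusion and Future Work

For exact learning of Boolean functions at tolerance $\tau\le1/5$, the QPSQ complexity is $\tau R+\log|\mathcal C|$ up to logarithmic factors, and diagonal queries attain it. Superposed inputs, ancillas and entangled observables can improve the number of queries only by those factors. They can still give a superpolynomial saving in time, under a cryptographic assumption, and a polynomial saving in queries for a total property.

Three questions remain open. We do not know the optimal dependence on $\tau$ in Corollary 1, or whether the exponent $3/2$ in Theorem 5 can be increased. Also, Theorem 3 concerns direct access to a random function with a hidden matching. It does not prove that the ciphers and authentication codes attacked in [15] are secure against QPSQs, and establishing this would be a natural cryptographic application of the model.
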